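# Net Rate of Prefix-free Codes in LQG Control Systems with Low-Noise Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider LQG control over a noiseless binary channel, where the encoder sees the whole state and the controller measures part of it. Directed information (DI) lower bounds the rate of prefix-free codes, and the known general guarantees leave a gap bounded away from zero. We show that side information can remove this gap when the channel also carries delay-tolerant data of unrestricted rate, and control is charged the *net rate*: bits sent minus data delivered. Suppose the unmeasured states drive the measured ones through a matrix of full column rank, and the noise driving the measured states has scale $\varepsilon$. As $\varepsilon\to0$, at any fixed excess cost with positive limiting DI, the minimum net rate exceeds the DI by order exactly $\varepsilon$. We find the constant for single-input plants, and bound it within a factor $\sqrt2$ in general. If the data come from one additional unstable state, the bounds apply to the ordinary rate. This gives two plants with $n+1$ unmeasured states and the same DI at every excess cost, such that at a suitable excess cost the DI is almost tight for one and loose by at least $\frac12\log_2 n-O(1)$ bits for the other.

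## I. Introduction

This work concerns the LQG system of Cuvelier and Tanaka [1]. A remote encoder observes the state and sends one prefix-free codeword per step. The controller also measures some state coordinates directly, and these form its *side information* (SI). With $n$ unmeasured coordinates, [1] bounds the rate below by a causally conditioned DI and gives a code within $2+\frac n2\log\frac{\pi e}{3}$ bits of that bound. We ask how much of this gap is necessary.

In [1] the SI is used for prediction, but it has a second use. The measured coordinates are driven by the unmeasured ones, so the next measurement reveals approximately what the encoder has just quantized. For example, a measured position reveals the previous velocity. This comes too late for the current control input. However, it helps the controller infer which of many quantizers was used. The choice of quantizer can therefore carry data that are not urgent, such as the sensor platform's logs.

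The DI converse and dithered quantization were developed for scalar control loops in [2] and extended to MIMO plants in [3], [4]. In [5] the gap was reduced to about $0.254$ bits per quantized coordinate plus a constant. Lattices give a gap of $O(\log n)$ at high resolution [6]. Recently, [7] obtained a gap of $\log(\mathrm{DI}+3.4)+2$ for long horizons and general plants. For memoryless quantization at high resolution, a loss of $\frac12\log n-O(1)$ bits is unavoidable [8]. With SI, the minimum DI was computed in [9] and [1], and partially observed plants are treated in [10]. A larger lower bound for SI withheld from the encoder appears in [11]. To our knowledge, no earlier work shows that SI changes the coding overhead when both terminals know it.

Our scheme is a causal, closed-loop form of bits-back coding [12], [13]. Exact delayed knowledge of a source is known to simplify optimal codes [14], [15], and joint compression and data embedding is studied in [16]. In [14]–[16] the encoder sees a whole source block in advance, which is impossible here. Our contributions are as follows.

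1. When the coupling into the measured states has full column rank and their noise has scale $\varepsilon\to0$, we prove a converse for the net rate that exceeds the DI by order $\varepsilon$ (Theorem III.1).
2. For every plant, we give a code whose net overhead is bounded in terms of the uncertainty left after the next SI sample (Theorem IV.2). In the regime of the converse, it has the optimal leading constant for single-input plants and is within a factor $\sqrt2$ otherwise (Theorem IV.3).
3. We transfer both bounds to the ordinary rate of plants with one additional unstable state. It follows that improving the SI can save an unbounded number of bits, as $n$ grows, without changing the DI (Corollary V.2).

The data rate and data delay of our codes grow as the bounds are approached, and we do not optimize them. The control loop always has zero delay.

**Notation:** Logarithms are base two, except for $\ln$. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and $h_2$ for binary entropy. The standard normal density and distribution function are $\phi$ and $\Phi$, and $g\sim N(0,I_n)$. Let $\|x\|_Q^2=x^{\mathrm T}Qx$ and $x_{1:t}=(x_1,\dots,x_t)$. Set
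$$\kappa=-\int_{\mathbb R}\Phi(u)\log\Phi(u)\,du=\int_0^\infty h_2(\Phi(-u))\,du\approx1.303.$$

## II. System model and problem formulation

The state $x_t$ consists of an unmeasured part $x^1_t\in\mathbb R^n$ and the SI $x^2_t\in\mathbb R^m$. They evolve by
$$\begin{aligned}x^1_{t+1}&=A_{11}x^1_t+A_{12}x^2_t+B_1u_t+w^1_t,\\ x^2_{t+1}&=A_{21}x^1_t+A_{22}x^2_t+B_2u_t+w^2_t.\end{aligned}\tag{1}$$
The $w_t$ are IID $N(0,W)$ with $W=\operatorname{diag}(W_{11},W_{22})\succ0$. We take $x_1=w_0$ and assume that $(A,B)$ is stabilizable.

The terminals share a random element $\omega$, as in the codes of [1], [5]. The encoder also holds a private random element $\mathsf M$. The noise, $\omega$ and $\mathsf M$ are independent. Under a *policy*, the codeword $a_t$ is a function of $(x_{1:t},\omega,\mathsf M)$ and the input $u_t$ is a function of $(a_{1:t},x^2_{1:t},\omega)$. For each $t$, the possible values of $a_t$ form a prefix-free set, and the length $\ell(a_t)$ has finite mean.

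Given $Q,R\succ0$, let $S$ be the stabilizing solution of the control Riccati equation. Put $E=B^{\mathrm T}SB+R$ and $K=-E^{-1}B^{\mathrm T}SA$. Let $\Theta$ be the upper left $n\times n$ block of $K^{\mathrm T}EK$. Completing squares gives
$$\begin{aligned}\sum_{t=1}^T\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big]={}&T\operatorname{Tr}(SW)+\sum_{t=1}^T\mathbb E\|u_t-Kx_t\|_E^2\\&+\mathbb E\|x_1\|^2_{S-Q}-\mathbb E\|x_{T+1}\|^2_{S-Q},\end{aligned}\tag{2}$$
where $S-Q\succeq0$. The *excess cost* is the limit superior of the time-averaged left side, minus $\operatorname{Tr}(SW)$.

Taking infima over policies with excess cost at most $D>0$, and over the laws of $\omega$ and $\mathsf M$, define
$$\mathcal L(D)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\ell(a_t),\tag{3}$$
$$\mathcal N(D)=\inf\ \limsup_{T\to\infty}\frac1T\Big[\sum_{t=1}^T\mathbb E\,\ell(a_t)-I(\mathsf M;\omega,a_{1:T},x^2_{1:T+1})\Big].\tag{4}$$
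Thus $\mathcal L$ is the ordinary rate and $\mathcal N$ is the net rate. The converse credits all information about $\mathsf M$. Our codes need credit only for fair bits delivered without error and with bounded delay.

### A. The directed information bound

Let $F=A_{21}^{\mathrm T}W_{22}^{-1}A_{21}$. Call $\hat P\succ0$ *feasible* if $\operatorname{Tr}(\Theta\hat P)\le D$ and
$$\hat P\preceq\tilde P:=W_{11}+A_{11}(\hat P^{-1}+F)^{-1}A_{11}^{\mathrm T}.$$
Its sensor matrix is $C=(\hat P^{-1}-\tilde P^{-1})^{1/2}$.

We use the following result of [9], [1]. Over all causal sensors $y_t$ and controllers with excess cost at most $D$, the least time average of $I(x_{1:t};y_t\mid y_{1:t-1},x^2_{1:t})$ is
$$\mathcal I(D)=\inf_{\hat P\text{ feasible}}\ \frac12\log\frac{\det\tilde P}{\det\hat P}.\tag{5}$$
The objective and the feasible set are convex in $\hat P$.

The credit in (4) is at most
$$I(\mathsf M;a_{1:T},x_{1:T+1}\mid\omega)\le\sum_{t=1}^T H(a_t\mid\omega,a_{1:t-1},x_{1:t}).$$
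Also, $\mathbb E\,\ell(a_t)\ge H(a_t\mid\omega,a_{1:t-1},x^2_{1:t})$. Subtracting gives the DI of the sensor $y_t=(a_t,\omega)$. Hence $\mathcal I\le\mathcal N\le\mathcal L$.

### B. Low-noise side information

**Assumption 1.** The matrix $A_{21}$ has rank $n$, and $W_{22}=\varepsilon^2\bar W$ with $\bar W\succ0$. Everything except $\varepsilon$ is fixed, and $0<D<\operatorname{Tr}(\Theta W_{11})$.

Under this assumption we choose coordinates for $x^1$ in which $W_{11}=I$ and $\Theta=\operatorname{diag}(\theta_i)$. Write $F^{-1}=\varepsilon^2\Gamma$. Let $P_0=\operatorname{diag}(\min\{1,\nu/\theta_i\})$, with $\nu>0$ chosen so that $\operatorname{Tr}(\Theta P_0)=D$. Define
$$\mathcal I_0=-\tfrac12\log\det P_0,\qquad C_0=(P_0^{-1}-I)^{1/2},\qquad\beta=\mathbb E\|\Gamma^{1/2}C_0\,g\|>0.$$
With $\Lambda=\operatorname{diag}((1-\theta_i/\nu)^+)$, we have
$$P_0^{-1}=\Theta/\nu+\Lambda,\qquad D/\nu+\operatorname{Tr}\Lambda=n.\tag{6}$$

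We claim that
$$\mathcal I_0\le\mathcal I(D)\le\mathcal I_0+O(\varepsilon^2).\tag{7}$$
Every $\tilde P$ satisfies $I\preceq\tilde P\preceq I+\varepsilon^2A_{11}\Gamma A_{11}^{\mathrm T}$. Thus $\hat P=P_0$ is feasible and gives the upper bound.

For any feasible $\hat P$, the matrix $P=(I+C^2)^{-1}$ satisfies $P\preceq\hat P$ and $P\preceq I$. By (6), $\operatorname{Tr}(P_0^{-1}P)\le n$, so $\det P\le\det P_0$. The objective in (5) equals $\frac12\log\det(I+C\tilde PC)\ge-\frac12\log\det P$, which gives the lower bound.

## III. Converse

**Theorem III.1.** *Under Assumption 1,*
$$\liminf_{\varepsilon\to0}\frac{\mathcal N(D)-\mathcal I(D)}{\varepsilon}\ge\kappa\beta.$$

The proof occupies this section. We show that the overhead pays for the controller's remaining uncertainty about the quantizer cell, and then bound this uncertainty by the surface area of the cells.

### A. Reduction to a single step

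For $t\ge1$ let $\eta_t=F^{-1}A_{21}^{\mathrm T}W_{22}^{-1}w^2_t\sim N(0,\varepsilon^2\Gamma)$. The remainder $w^2_t-A_{21}\eta_t$ is independent of $\eta_t$. Adjoin $x^2_1$ and all these remainders to $\omega$. This leaves the policy unchanged and can only increase the credit in (4).

With $\xi_0=\zeta_0=\eta_0=0$, define
$$\xi_t=A_{11}\xi_{t-1}+w^1_{t-1},\qquad\zeta_t=\xi_t+\eta_t.$$
The difference $x^1_t-\xi_t$ is a function of $(x^2_{1:t-1},u_{1:t-1})$. By induction, $(\omega,a_{1:t-1},x^2_{1:t})$ and $\mathcal F_t=(\omega,a_{1:t-1},\zeta_{1:t-1})$ determine each other. Put
$$\mathcal U_t=(\mathcal F_t,\mathsf M,\xi_{1:t-1}),\quad z_t=w^1_{t-1}+\eta_t,\quad\hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_t,a_t],\quad r_t=\zeta_t-\hat\xi_t.$$

Given a horizon $T$, draw $t$ independently and uniformly from $\{1,\dots,T\}$ and drop time indices. Write $w=w^1_{t-1}$, $\mathcal U=(t,\mathcal U_t)$ and $\mathcal V=(t,\mathcal F_t,a_t)$. Then $(w,\eta)$ is independent of $\mathcal U$, and $a$ is a function of $(\mathcal U,w)$.

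**Lemma III.2.** *Under Assumption 1, for all $\varepsilon,\delta>0$ there are a policy and a horizon such that*
$$\mathcal N(D)+\delta\ge h(z)-h(r\mid\mathcal V)+H(a\mid\mathcal U,z),\qquad\mathbb E\|\xi-\hat\xi\|^2_\Theta\le D+\delta.\tag{8}$$

*Proof.* Take a policy within $\delta/2$ of the infimum in (4). By the chain rule,
$$I(\mathsf M;\mathcal F_{T+1})\le\sum_{t=1}^TI(\mathcal U_t;a_t,\zeta_t\mid\mathcal F_t).$$
Since $\zeta_t-z_t$ is a function of $\mathcal U_t$, the $t$th term equals
$$H(a_t\mid\mathcal F_t)+h(r_t\mid\mathcal F_t,a_t)-h(z_t)-H(a_t\mid\mathcal U_t,z_t).$$
Together with $\mathbb E\,\ell(a_t)\ge H(a_t\mid\mathcal F_t)$, this proves the first inequality for all large $T$.

Orthogonality gives $\mathbb E\|u_t-Kx_t\|_E^2\ge\mathbb E\|\xi_t-\hat\xi_t\|_\Theta^2$. Since the average cost is finite and $Q\succ0$, the quantity $\mathbb E\|x_{T+1}\|^2$ is bounded along a subsequence. For large $T$ in that subsequence, (2) gives the second inequality. ∎

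### B. Good policies have nearly Gaussian errors

Apply the lemma with $\delta=\varepsilon^2$. The estimator $\hat\xi_t$ is at least as good as $A_{11}\zeta_{t-1}$, and $\eta_t$ is independent of $\xi_t-\hat\xi_t$. Hence
$$\mathbb E\,rr^{\mathrm T}\preceq(1+O(\varepsilon^2))I,\qquad\mathbb E\|r\|^2_\Theta\le D+O(\varepsilon^2).$$
By (6), $\mathbb E\,r^{\mathrm T}P_0^{-1}r\le n+O(\varepsilon^2)$.

Let $\mathcal K$ be the average relative entropy of the law of $r$ given $\mathcal V$ with respect to $N(0,P_0)$. The last bound gives
$$\mathcal K\le\tfrac12\log\det(2\pi eP_0)-h(r\mid\mathcal V)+O(\varepsilon^2).$$
Put $\mathcal H=H(a\mid\mathcal U,z)$. Since $h(z)\ge\frac n2\log(2\pi e)$, (7) and (8) yield
$$\mathcal N(D)-\mathcal I(D)\ge\mathcal K+\mathcal H-O(\varepsilon^2).\tag{9}$$
It therefore suffices to prove $\liminf\mathcal H/\varepsilon\ge\kappa\beta$ along any sequence $\varepsilon\to0$ on which $\mathcal K$ and $\mathcal H$ are $O(\varepsilon)$.

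Let $\bar w=\mathbb E[w\mid z]$ and $\hat w=\hat\xi_t-A_{11}\zeta_{t-1}$. The latter is a function of $\mathcal V$. By Pinsker's inequality, $(\hat w,r)$ is within $o(1)$ in total variation of $(\hat w,r^*)$, where $r^*\sim N(0,P_0)$ is independent of $\hat w$.

The sum $\hat w+r=z-A_{11}\eta_{t-1}$ differs from both $w$ and $\bar w$ by $O(\varepsilon)$ in $L^2$. Thus $\hat w+r^*$ converges in law to $N(0,I)$. Dividing characteristic functions shows that $\hat w$ converges in law to $N(0,I-P_0)$. Consequently,
$$(\bar w,\hat w)\Rightarrow(w^*,\hat w^*),\qquad w^*=\hat w^*+r^*,\tag{10}$$
where $\hat w^*\sim N(0,I-P_0)$ is independent of $r^*$.

### C. An isoperimetric bound

Given $z$, the vector $w$ has law $N(\bar w,\varepsilon^2\Gamma_\varepsilon)$, where $\Gamma_\varepsilon=(\Gamma^{-1}+\varepsilon^2I)^{-1}$. The mean $\bar w$ is independent of $\mathcal U$ and has law $N(0,(I+\varepsilon^2\Gamma)^{-1})$.

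Fix $\mathcal U$. Let $\mathcal A_a$ be the set of $w$ that produce codeword $a$, and let $\hat w_a$ be the corresponding value of $\hat w$. Define
$$f_a(x)=\mathbb P\big(x+\varepsilon\Gamma_\varepsilon^{1/2}g\in\mathcal A_a\big),\qquad\text{so that}\qquad\mathcal H=\mathbb E\sum_a-f_a(\bar w)\log f_a(\bar w).$$
Differentiating the Gaussian density gives
$$\varepsilon\Gamma_\varepsilon^{1/2}\nabla f_a(x)=\mathbb E\big[g\,\mathbf 1\{x+\varepsilon\Gamma_\varepsilon^{1/2}g\in\mathcal A_a\}\big].$$
Among events of a given probability, a half-space maximizes the component of this vector in any fixed direction. Its norm is therefore at most $\phi(\Phi^{-1}(f_a(x)))$. This is the Gaussian gradient bound of [17].

Following a device from the theory of phase transitions [18], define
$$G(p)=-\int_{-\infty}^{\Phi^{-1}(p)}\Phi(u)\log\Phi(u)\,du,\qquad G'(p)=\frac{-p\log p}{\phi(\Phi^{-1}(p))}.$$
Each $f_a$ is either constant or smooth with values in $(0,1)$. Hence
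$$\varepsilon\big\|\Gamma_\varepsilon^{1/2}\nabla(G\circ f_a)\big\|\le-f_a\log f_a.\tag{11}$$

We have $G(0)=0$, $G(1)=\kappa$ and $\phi(\Phi^{-1}(p))\ge\sqrt{2/\pi}\min\{p,1-p\}$. Integrating $G'$ shows that $G(p)=O(-p\log p)$ on $[0,\frac12]$ and that $\kappa-G(p)=O(1-p)$ on $[\frac12,1]$. So there is an absolute constant $c_1$ with
$$|G(p)-\kappa p|\le-c_1\,p\log p,\qquad0\le p\le1.\tag{12}$$

Fix a compactly supported $C^1$ map $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $\|\psi\|\le1$. Set
$$\Psi_\varepsilon(x,v)=\operatorname{div}_x\big(\Gamma_\varepsilon^{1/2}\psi(x,v)\big)-\big\langle(I+\varepsilon^2\Gamma)x,\ \Gamma_\varepsilon^{1/2}\psi(x,v)\big\rangle.$$
For fixed $\mathcal U$ and $a$, integration by parts against the density of $\bar w$, followed by (11), gives
$$\varepsilon\,\mathbb E\big[G(f_a(\bar w))\,\Psi_\varepsilon(\bar w,\hat w_a)\big]\le\mathbb E\big[-f_a(\bar w)\log f_a(\bar w)\big].$$
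Sum over $a$, average over $\mathcal U$, and apply (12). Since $f_a(\bar w)=\mathbb P(a\mid\mathcal U,z)$, we obtain
$$\mathcal H/\varepsilon\ge\kappa\,\mathbb E\,\Psi_\varepsilon(\bar w,\hat w)-c_1\|\Psi_\varepsilon\|_\infty\mathcal H.$$
The functions $\Psi_\varepsilon$ converge uniformly to the bounded continuous function $\Psi_0$. By (10) and integration by parts in $r^*$,
$$\liminf\frac{\mathcal H}{\varepsilon}\ge\kappa\,\mathbb E\,\Psi_0(w^*,\hat w^*)=\kappa\,\mathbb E\big\langle\psi(w^*,\hat w^*),\ \Gamma^{1/2}(P_0^{-1}r^*-w^*)\big\rangle.$$
The vector $P_0^{-1}r^*-w^*$ is a linear function of $(w^*,\hat w^*)$. It is centered Gaussian with covariance $P_0^{-1}-I=C_0^2$. The supremum of the right side over $\psi$ is therefore $\kappa\beta$. This proves Theorem III.1. ∎

## IV. Quantization and prefix-free coding

Assumption 1 is not needed in this section until Theorem IV.3.

A *Gaussian quantizer* is a random map $\mathcal Q_U:\mathbb R^n\to\mathbb R^n$, indexed by a seed $U$, with the following properties:

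- Its range is countable for each $U$.
- $\mathcal Q_U(0)\sim N(0,I)$.
- For every $v$, the map $x\mapsto\mathcal Q_U(v+x)-v$ has the same law as $\mathcal Q_U$.

We represent $U$ as an infinite sequence of fair bits. For $\Sigma\succeq0$, put $H_\Sigma=H(\mathcal Q_U(\Sigma^{1/2}g)\mid U)$, with $g$ independent of $U$.

The next lemma bounds this entropy for two known constructions: the layered quantizer [19], [20] and the Poisson functional representation [21]. It is proved in Appendix A.

**Lemma IV.1.** *For every $\Sigma\succeq0$ there is a Gaussian quantizer with $H_\Sigma\le\mathcal B(\Sigma)$, where*
$$\mathcal B(\Sigma)=\kappa\sqrt{2/\pi}\,\operatorname{Tr}\Sigma^{1/2}.\tag{13}$$
*If $\operatorname{Tr}\Sigma<1/16$, one may instead take*
$$\mathcal B(\Sigma)=\sqrt2\,\kappa\,\mathbb E\|\Sigma^{1/2}g\|+c_0\operatorname{Tr}\Sigma,\tag{14}$$
*where $c_0$ is an absolute constant.*

Our code places data in the seed. At each step it sends a finely rounded version of the quantizer output, which the controller can use without knowing the seed. After the SI has arrived, it sends what is still needed to identify the seed.

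**Theorem IV.2.** *For any plant (1), any $D>0$ and any feasible $\hat P$, let $\Sigma=C(\tilde P^{-1}+F)^{-1}C$. With $\mathcal B$ as in Lemma IV.1,*
$$\mathcal N(D)\le\mathcal R:=\frac12\log\frac{\det\tilde P}{\det\hat P}+\mathcal B(\Sigma).\tag{15}$$
*More precisely, fix $\delta>0$. For all sufficiently large integers $L$, and then all sufficiently large integers $b$, some policy has excess cost strictly below $D$ and rate at most $b+\mathcal R+\delta$. It accepts $bL$ fair bits in each block of $L$ steps and delivers them without error at the start of the next block.*

*Proof.* For $0<\tau<1$, the matrix $(1-\tau)\hat P$ is feasible, because its prior covariance is at least $(1-\tau)\tilde P$. Since $\mathcal R$ is continuous in $\hat P$, we may assume $\operatorname{Tr}(\Theta\hat P)<D$.

*1) A single step.* Let $\tilde r\sim N(0,\tilde P)$, $w^2\sim N(0,W_{22})$ and $U$ be independent. Put
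$$y=\mathcal Q_U(C\tilde r),\qquad s=A_{21}\tilde r+w^2.$$
Then $y-C\tilde r\sim N(0,I)$ is independent of $(\tilde r,w^2)$, so $I(y;\tilde r)$ is the first term of $\mathcal R$. Given $s$, the vector $C\tilde r$ is Gaussian with covariance $\Sigma$. Shift invariance gives $H(y\mid U,s)=H_\Sigma$.

Whiten $y$ and divide each coordinate axis into $2^k$ equiprobable intervals. Let $\mathsf c$ be the resulting label of $nk$ bits, and let $y'=\mathbb E[y\mid\mathsf c]$. On each axis the bounded intervals have total length at most $2\sqrt{2k\ln2}$, and the two tails have conditional variance at most one. Hence
$$\mathbb E\|y-y'\|^2=O(k2^{-k}).\tag{16}$$

Split $U=(J,U')$, where $J$ consists of the first $b$ bits. Since $\mathsf c$ is a function of $y$, the conditional probability mass functions satisfy
$$-\log p(J,y\mid\mathsf c,s,U')=b-\log p(y\mid U,s)+\log p(\mathsf c\mid s,U').\tag{17}$$
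The seed is independent of $s$. By reverse martingale convergence and Kolmogorov's zero–one law, applied for each $s$,
$$\lim_{b\to\infty}H(\mathsf c\mid s,U')=H(\mathsf c\mid s)\ge nk-I(y;\tilde r).$$
Taking expectations in (17), for fixed $k$ and all large $b$ we get
$$nk+H(J,y\mid\mathsf c,s,U')\le b+\mathcal R+\delta/2.\tag{18}$$

*2) The encoder's filter.* Write $\mathbb E[\tilde r\mid y,s]=G_1y+G_2s$. At time $t$, take $J_t$ from the data and a fresh $U'_t$ from $\omega$. Draw $\tilde x_1\sim N(0,\tilde P-W_{11})$ from $\omega$. The encoder can reproduce $u_t$, and it computes
$$\begin{aligned}y_t&=\mathcal Q_{(J_t,U'_t)}\big(C(x^1_t-\tilde x_t)\big),\\ \hat x_t&=\tilde x_t+\hat PCy_t,\\ s_t&=x^2_{t+1}-A_{21}\tilde x_t-A_{22}x^2_t-B_2u_t,\\ \tilde x_{t+1}&=A_{11}(\tilde x_t+G_1y_t+G_2s_t)+A_{12}x^2_t+B_1u_t.\end{aligned}\tag{19}$$
The last two lines are evaluated at time $t+1$.

Since $\operatorname{Cov}(\tilde r\mid y,s)=(\hat P^{-1}+F)^{-1}$, induction gives $x^1_t-\tilde x_t\sim N(0,\tilde P)$. Thus every step has exactly the joint law of part 1, and $x^1_t-\hat x_t\sim N(0,\hat P)$. The encoder sends the label $\mathsf c_t$ of $y_t$ at time $t$.

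*3) The controller.* Suppose the controller knows $\tilde x_t$ at the start of a block. During the block it runs the last three lines of (19) with $y'_t$ in place of $y_t$. This gives an estimate $\hat x'_t$, and it applies $u_t=K[\hat x'_t;\,x^2_t]$.

The difference $\hat x_t-\hat x'_t$ is a linear combination of the errors $y_i-y'_i$ in the current block, with coefficients of size $2^{O(L)}$. Take $k$ to be a sufficiently large fixed multiple of $L$. By (16), this difference tends to zero in mean square as $L\to\infty$, uniformly in $t$ and $b$. By (2), the excess cost is below $D$ for large $L$.

*4) Recovering the data.* At the start of the next block, both terminals know all the labels, inputs and SI samples that appear in (19) for the finished block. They assign to each candidate sequence $(J_t,y_t)$ the probability
$$\prod_tp(J_t,y_t\mid\mathsf c_t,s_t,U'_t).$$
Here $s_t$ is computed by (19) from the earlier entries of the candidate, so the product is a probability mass function.

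The encoder describes the true sequence by a Shannon codeword for this distribution. Its length $\ell^*$ satisfies $\mathbb E\,\ell^*\le L\,H(J,y\mid\mathsf c,s,U')+1$. The controller recovers the data and the exact filter state, as part 3 requires.

To make the codebook prefix-free regardless of the SI, precede this word by an Elias code for the signed integer $\ell^*-bL$. By (17),
$$\mathbb E|\ell^*-bL|\le1+L(H_\Sigma+nk).$$
The header therefore has expected length $O(\log L)$, uniformly in $b$. By (18), the total rate is at most $b+\mathcal R+\delta/2+O(L^{-1}\log L)$. ∎

Combining the two bounds gives the main result.

**Theorem IV.3.** *Under Assumption 1, as $\varepsilon\to0$,*
$$\kappa\beta\,\varepsilon-o(\varepsilon)\ \le\ \mathcal N(D)-\mathcal I(D)\ \le\ \sqrt2\,\kappa\beta\,\varepsilon+o(\varepsilon).$$
*If $C_0$ has rank one, and in particular if $n=1$ or the control input is scalar, then*
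$$\mathcal N(D)=\mathcal I(D)+\kappa\beta\,\varepsilon+o(\varepsilon).$$

*Proof.* The lower bound is Theorem III.1. For the upper bound, apply Theorem IV.2 with $\hat P=P_0$. By (7) and its proof, the first term of (15) is $\mathcal I(D)+O(\varepsilon^2)$. Moreover, $\tilde P\to I$ and $C\to C_0$, so $\Sigma/\varepsilon^2\to C_0\Gamma C_0$. Now (14) gives the general bound.

If $C_0$ has rank one, then $\sqrt{2/\pi}\operatorname{Tr}(C_0\Gamma C_0)^{1/2}=\beta$, and (13) matches the converse. Finally, $1\le\operatorname{rank}C_0\le\operatorname{rank}\Theta$, and $\operatorname{rank}\Theta$ is at most the number of inputs. ∎

For $n=m=1$, in the original coordinates, the gap in bits is
$$\big(\kappa\sqrt{2/\pi}+o(1)\big)\frac{\sqrt{W_{22}}}{|A_{21}|}\sqrt{\frac\Theta D-\frac1{W_{11}}},\qquad\kappa\sqrt{2/\pi}\approx1.04.$$
We do not know the exact constant when $\operatorname{rank}C_0\ge2$.

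## V. Consequences for the ordinary rate

An unstable mode behaves like a source of data bits [22], so the plant itself can supply the data. For an integer $b\ge1$ and $q>0$, append to (1) the decoupled scalar system
$$x^0_{t+1}=2^bx^0_t+u^0_t+w^0_t,\qquad w^0_t\sim N(0,q),$$
with unit cost weights. The controller does not measure $x^0$. The enlarged plant again has the form (1). Write $\mathcal L_{b,q}$ and $\mathcal I_{b,q}$ for its ordinary rate and its DI bound.

**Theorem V.1.** *For any plant (1) and any $D>0$, the following hold.*

1. *$\mathcal I_{b,q}$ depends on the original plant only through the function $\mathcal I$, and $\mathcal I_{b,q}(D)\to b+\mathcal I(D)$ as $q\to0$.*
2. *$\mathcal L_{b,q}(D)\ge b+\mathcal N(D)$ for all $b$ and $q$.*
3. *With $\mathcal R$ as in (15), $\limsup_{b\to\infty}\limsup_{q\to0}\,[\mathcal L_{b,q}(D)-b]\le\mathcal R$.*

The proof is in Appendix B. Under Assumption 1, the bounds of Theorem IV.3 therefore hold for $\mathcal L_{b,q}(D)-\mathcal I_{b,q}(D)$, on letting $q\to0$, then $b\to\infty$, then $\varepsilon\to0$.

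Consider now the plant with $m=n$ and
$$x^1_{t+1}=w^1_t,\qquad x^2_{t+1}=x^1_t+u_t+w^2_t,\tag{20}$$
where $W_{22}=\varepsilon^2I$ and $W_{11},Q,R$ are identity matrices. Here $\Theta=I/2$ and $\tilde P=I$. Thus $\mathcal I(D)=\frac n2\log^+\frac{n}{2D}$ for every $\varepsilon$, and the DI assigns no value to the precision of the SI. Put
$$\Delta_n=\log\big[(n/2)!\big]+\frac n2\log\frac{2e}{n+2}\ \ge\ \frac12\log(\pi n)-\log e.$$
The inequality follows from Stirling's bound. We have $\Delta_n>0$, and $\Delta_1\approx0.254$.

**Corollary V.2.** *For every $n\ge1$ and $\delta>0$ there are $D,b,q$ and two noise levels $\varepsilon_1,\varepsilon_2$ with the following property. The two enlarged versions of (20) have the same function $\mathcal I_{b,q}$, while*
$$\mathcal L_{b,q}(D)-\mathcal I_{b,q}(D)\ \begin{cases}\le\delta&\text{if }\varepsilon=\varepsilon_1,\\ \ge\Delta_n-\delta&\text{if }\varepsilon=\varepsilon_2.\end{cases}$$

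*Proof.* Assume $\delta<\Delta_n$. A deterministic quantizer of $N(0,I_n)$ with mean squared error $d$ has output entropy at least $\frac n2\log\frac nd$. By [8, Theorem 1], there is $d_0>0$ such that this bound can be raised by $\Delta_n-\delta/4$ whenever $d\le d_0$.

Apply Lemma III.2 with $D<n/2$. For (20) we have $\xi=w$ and $\zeta=z$, so $h(z)\ge h(r\mid\mathcal V)$. Also,
$$H(a\mid\mathcal U,z)\ge H(a\mid\mathcal U)-I(w;z).$$
Given $\mathcal U$, the estimate $\hat\xi$ is a deterministic quantizer of $w$. Its mean squared error, averaged over $\mathcal U$, is at most $2D$ plus an arbitrarily small amount. Jensen's and Markov's inequalities give
$$\mathcal N(D)\ge\mathcal I(D)+\Big(\Delta_n-\frac\delta4\Big)\Big(1-\frac{2D}{d_0}\Big)-\frac n2\log(1+\varepsilon^{-2}).$$

Choose $D$ small and $\varepsilon_2$ large, so that $\mathcal N(D)-\mathcal I(D)\ge\Delta_n-\delta/2$. Next choose $\varepsilon_1$ small, so that $\hat P=(2D/n)I$ gives $\mathcal R\le\mathcal I(D)+\delta/2$. Theorem V.1, with $b$ large and then $q$ small, completes the proof. ∎

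Both precise SI and additional traffic are needed in this example. The case $\varepsilon=\varepsilon_2$ shows the first requirement. For the second, $\mathbb E\,\ell(a)\ge H(a\mid\mathcal U)$, so the same argument gives $\mathcal L(D)\ge\mathcal I(D)+\Delta_n-\delta$ for the plant (20) alone, at every $\varepsilon$.

## Appendix A: Proof of Lemma IV.1

*The bound (13).* Quantize independently along the eigenvectors of $\Sigma$. It then suffices to treat one coordinate of variance $\sigma^2>0$, since coordinates of zero variance contribute no entropy.

Let $\rho$ be the norm of a standard normal vector in $\mathbb R^3$, and let $v$ be independent and uniform on $[0,1)$. Round to the nearest point of $2\rho(\mathbb Z+v)$. This map is shift invariant in law. Its value at zero is $\rho$ times an independent uniform variable on $[-1,1]$, and so is standard normal.

The cell boundaries form a stationary point process of intensity $\mathbb E[1/(2\rho)]=1/\sqrt{2\pi}$. Given the seed, the output is determined by the side of each boundary on which the input lies. Subadditivity of entropy gives
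$$H_{\sigma^2}\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}h_2(\Phi(x/\sigma))\,dx=\kappa\sqrt{2/\pi}\,\sigma.$$

*The bound (14).* Assume $\Sigma\ne0$. Let $\{(y_i,\alpha_i)\}$ be a Poisson process on $\mathbb R^n\times\mathbb R$ with intensity $(2\pi)^{-n/2}e^\alpha\,dy\,d\alpha$. Let $\mathcal Q_U(x)$ be the point $y_i$ that minimizes $\alpha_i+\|x-y_i\|^2/2$. This map is shift invariant in law.

The numbers $\tau_i=\exp(\alpha_i+\|y_i\|^2/2)$ form a unit-rate Poisson process with independent $N(0,I)$ marks $y_i$. Order them increasingly. Then $\mathcal Q_U(0)=y_1\sim N(0,I)$.

At the input $x=\Sigma^{1/2}g$, point $j\ge2$ beats point 1 exactly when
$$\ln(\tau_j/\tau_1)<\langle x,y_j-y_1\rangle.$$
Let $Z$ count such points, and put $\rho_j=\|\Sigma^{1/2}(y_j-y_1)\|$. The winner is point 1 if $Z=0$, and is one of these $Z$ points otherwise. Hence
$$H_\Sigma\le\mathbb E\sum_{j\ge2}h_2\Big(\Phi\Big(-\frac{\ln(\tau_j/\tau_1)}{\rho_j}\Big)\Big)+\mathbb E\log\max\{1,Z\}.\tag{21}$$

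Let $\rho$ have the law of $\sqrt2\,\|\Sigma^{1/2}g\|$. Given $(\tau_1,y_1)$, the other points form a marked Poisson process on $(\tau_1,\infty)$. Substituting $\tau=\tau_1e^{\rho u}$ and using $\mathbb E\,\tau_1=1$, the first term of (21) equals
$$\mathbb E\int_0^\infty\rho\,e^{\rho u}h_2(\Phi(-u))\,du.$$
Since $e^{\rho u}\le1+\rho u\,e^{\rho^2+u^2/4}$ and $\rho^2e^{\rho^2}\le e^{2\rho^2}-1$, this is at most
$$\kappa\,\mathbb E\rho+c_2\,\mathbb E\big[e^{2\rho^2}-1\big],\qquad c_2=\int_0^\infty ue^{u^2/4}h_2(\Phi(-u))\,du<\infty.$$

Given $(\tau_1,y_1,x)$, the count $Z$ is Poisson with mean $\tau_1\mathbb E_y(e^{\langle x,y-y_1\rangle}-1)^+$, where $y\sim N(0,I)$. We have $\log\max\{1,Z\}\le Z(Z-1)/2$ and $\mathbb E\,\tau_1^2=2$. By Jensen's inequality, the second term of (21) is at most
$$\mathbb E\big(e^{\langle x,y-y_1\rangle}-1\big)^2=\mathbb E\big[e^{2\rho^2}-2e^{\rho^2/2}+1\big]\le\mathbb E\big[e^{2\rho^2}-1\big].$$
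Finally, for $\operatorname{Tr}\Sigma<1/16$,
$$\mathbb E\,e^{2\rho^2}=\det(I-8\Sigma)^{-1/2}\le(1-8\operatorname{Tr}\Sigma)^{-1/2}\le1+8\operatorname{Tr}\Sigma.$$
This proves (14) with $c_0=8(1+c_2)$. ∎

## Appendix B: Proof of Theorem V.1

Let $S_0$ and $\theta_0>0$ be the values of $S$ and $\Theta$ for the appended system. Let $\xi^0_t$ be its response to the noise alone. The controller knows $x^0_t-\xi^0_t$.

*Part 1.* The convex program (5) for the enlarged plant is invariant under changing the sign of $x^0$. Averaging over this symmetry, we may take $\hat P$ block diagonal. Hence
$$\mathcal I_{b,q}(D)=\inf_{0<d<D}\Big\{\tfrac12\log\big(4^b+q\theta_0/d\big)+\mathcal I(D-d)\Big\}.$$
The function $\mathcal I$ is finite, convex and nonincreasing on $(0,\infty)$, so it is continuous. The limit follows.

*Part 2.* Take a policy for the enlarged plant with excess cost at most $D$. By the finite-horizon LQR solution, the average cost of the appended system has limit inferior at least $S_0q$. The original plant therefore has excess cost at most $D$.

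Regard this as a policy for the original plant by adjoining $\{w^0_t\}$ to $\mathsf M$. The controller can estimate $\xi^0_{T+1}$ with mean squared error $\mathbb E(x^0_{T+1})^2=O(T)$, while $\operatorname{Var}\xi^0_{T+1}\ge4^{bT}q$. By the Gaussian rate distortion bound, the credit in (4) is at least $bT-O(\log T)$. Thus $\mathcal N(D)\le\mathcal L_{b,q}(D)-b$.

*Part 3.* Use the code of Theorem IV.2, and put $\lambda=2^{bL}$. For block $j\ge0$, let $n_j$ be the integer nearest to $\xi^0_{jL+1}/(\lambda\sqrt q)$, and set $n_{-1}=0$. The dynamics give
$$|n_j-\lambda n_{j-1}|\le(\lambda+1)/2+|g_j|,$$
where $g_j$ is centered Gaussian with variance at most one.

Divide $n_j-\lambda n_{j-1}$ by $\lambda$. Send the quotient in signed unary, which costs $O(1)$ expected bits per block. The remainder has $bL$ bits. Add to it a one-time pad from $\omega$, and use the resulting fair bits as the data of block $j$.

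The controller learns $n_j$ at the start of block $j+1$. It can therefore always estimate $x^0_t$ with mean squared error at most $c(b,L)\,q$, for a constant $c(b,L)$ independent of $q$. By (2), certainty equivalence control of $x^0$ adds at most $\theta_0c(b,L)\,q$ to the excess cost. The total stays below $D$ for small $q$.

The rate is at most $b+\mathcal R+\delta+O(1/L)$. Since $\delta$ can be arbitrarily small and $L$ arbitrarily large, part 3 follows. ∎
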